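\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lb}{\bar{\lambda}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\bf The Exact Sum-Capacity of the Symmetric Gaussian Interference Channel with Partial Unidirectional Cooperation under Very Weak Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The symmetric two-user Gaussian Interference Channel is studied when encoder 1 can talk to encoder 2 over a noiseless link of capacity $C_{12}$. Its sum-capacity is determined exactly, for every $C_{12}\ge0$, whenever $\mathrm{SNR}\ge K(1+\mathrm{INR})^{10}$. Here $K$ is an absolute constant, which is not evaluated. This range contains interference-limited channels in which the gain from the link is arbitrarily large. The optimal scheme combines Gaussian superposition, beamforming and dirty paper coding, and treats the remaining interference as noise. The same formula is proved under the explicit conditions $\mathrm{SNR}\ge200(1+\mathrm{INR})^3$ and $C_{12}\ge\frac12\log(4\,\mathrm{INR})$. Within the first range, if $\mathrm{INR}\ge6$ and $0<C_{12}\le\frac12$ bit, revealing the content of the link to receiver 2 strictly increases the sum-capacity, so upper bounds based on that genie cannot be tight. The converse closes this gap through a rigidity property of nearly optimal dirty paper codes.
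\end{abstract}

\section{Introduction}
A link between two interfering transmitters has two uses. The transmitter at its end can relay part of the other user's message, and it can precode its own message against the signal that carries this part. Under sufficiently weak interference, the sum-capacity of the Gaussian Interference Channel (IC) is known exactly when the link is absent and when it is unlimited. This paper determines the whole curve between these two ends, for a class of symmetric channels.

\textbf{\emph{Prior Works}}. Without cooperation, the Han-Kobayashi scheme \cite{HK} is within one bit of capacity \cite{ETW}. Treating interference as noise is sum-rate optimal in the noisy interference regime \cite{MK,SKC,AV}, which was recently enlarged in \cite{TJ}. Gaussian signalling cannot be taken for granted: a counterexample to its sum-rate optimality is reported in \cite{Wy}. With an unlimited unidirectional link the model is the cognitive radio channel, whose capacity region under weak interference is found in \cite{WVA,JV}. Results for strong interference are given in \cite{MYK}.

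Finite links were introduced for the multiple access channel in \cite{Wil}, and its Gaussian version is solved in \cite{BLW}. For the Symmetric IC with Unidirectional Cooperation (SICUC), Bagheri, Motahari and Khandani \cite{BMK} obtain the sum-capacity within two bits under weak interference. They leave the use of binning to future work. Wang and Tse \cite{WT} approximate the capacity region within 6.5 bits for general gains and links in both directions. Exact results exist for two neighbouring models: part of the boundary for a partially cognitive transmitter under mixed interference \cite{CSVH}, and the sum-capacity with common messages under low interference \cite{GL}. We are not aware of an exact result for two-sided weak interference with a link that is present but too small to reach the cognitive sum-capacity.

\textbf{\emph{Contribution}}. Theorem \ref{th:main} gives the sum-capacity of the SICUC for all $C_{12}\ge0$ when $\mathrm{SNR}\ge K(1+\mathrm{INR})^{10}$. Theorem \ref{th:long} gives the same formula when $\mathrm{SNR}\ge200(1+\mathrm{INR})^3$ and $C_{12}\ge\frac12\log(4\,\mathrm{INR})$.

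The main obstacle is specific to a finite link. The genie-aided bound of \cite{BMK} hands the link message $q$ to both receivers. Encoder 1 can then add a low-rate layer whose codebook depends on $q$, and receiver 2 can decode and remove it. Theorem \ref{th:genie} shows that this is a strict improvement in part of the range of Theorem \ref{th:main}. A tight converse must therefore use the fact that receiver 2 does not know $q$. It is shown here that if user 2 signals near the dirty paper rate, receiver 2 can compute a nonlinear statistic correlated with any such layer. On the other hand, if user 1 signals near its optimal rate, its signal can be predicted at receiver 2 only linearly. Together, these facts make the layer unprofitable.

Section II describes the model. Section III presents the scheme, the capacity theorems and the power allocation. Section IV develops the upper bound, and Section V shows that the gap is zero. Section VI treats the genie, and Section VII concludes.

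\textbf{\emph{Notation}}. $\bar x\triangleq1-x$, $x^+\triangleq\max\{x,0\}$ and $C(x)\triangleq\frac12\log(1+x)$. Logarithms are natural unless bits are mentioned. For a random vector $U\in\mathbb R^n$, $\|U\|^2\triangleq\E|U|^2$. The law $\mathcal N(0,vI_n)$ and its density are denoted by $\gamma_v$, and variances and covariances are per coordinate. Finally,
\[
D_v(U|W)\triangleq \E\, D(P_{U|W}\,\|\,\gamma_v)=\frac n2\log(2\pi v)+\frac{\|U\|^2}{2v}-h(U|W).
\]
Extra conditioning cannot decrease $D_v$, and
\begin{equation}\label{eq:mean}
D_v(U|W)\ge\|\E[U|W]\|^2/(2v).
\end{equation}

\section{System Model}
The model is that of \cite{BMK}. Over a block of $n$ real channel uses,
\[
Y_1=X_1+\sqrt a\,X_2+Z_1,\qquad Y_2=\sqrt a\,X_1+X_2+Z_2,
\]
where $a>0$ and $Z_i\sim\gamma_1$ is independent of the messages. The messages $m_1,m_2$ are independent and uniform, with rates $R_1,R_2$. The link carries a function $q$ of $m_1$ that takes at most $e^{nC_{12}}$ values. The codeword $X_1$ is a function of $m_1$, the codeword $X_2$ is a function of $(m_2,q)$, and $|X_i|^2\le nP$. Hence $X_1$ and $X_2$ are independent given $q$. Receiver $i$ decodes $m_i$ from $Y_i$ alone. The sum-capacity $C_{\rm sum}$ is the supremum of $R_1+R_2$ under vanishing average error probability. Throughout, $\mathrm{SNR}=P$, $\mathrm{INR}=aP$, and
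\[
L\triangleq1+aP .
\]

\section{Achievable Sum-Rate}
\subsection{The Scheme and the Capacity Theorems}
Fix private powers $p_1,p_2\in[0,P]$. For $\{i,j\}=\{1,2\}$, let
\[
c_i=P-p_i,\quad B_i=1+ap_j,\quad V_i=B_i+p_i,\quad T=V_1+(\sqrt{c_1}+\sqrt{ac_2})^2=P+L+2\sqrt{ac_1c_2}.
\]
User 1 splits its message into a cooperative part, which is sent over the link, and a private part. The inputs are $X_i=\sqrt{c_i}\,v+u_i$. The cooperative codeword $v$ and the private codeword $u_1$ are drawn from $\gamma_1$ and $\gamma_{p_1}$. The signal $u_2$ has power $p_2$ and carries $m_2$ by dirty paper coding \cite{Costa} against $(\sqrt{ac_1}+\sqrt{c_2})v$. In the single-letter distribution of this code, $v,u_1,u_2$ are independent Gaussians.

Receiver 2 treats $u_1$ as noise and obtains the rate $C(p_2/B_2)$. Receiver 1 treats $u_2$ as noise. It decodes $v$ at the rate $\min\{C_{12},\frac12\log(T/V_1)\}$, and then $u_1$ at the rate $C(p_1/B_1)$. Therefore the following sum-rate is achievable:
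\begin{equation}\label{eq:R}
R^*=\max_{0\le p_1,p_2\le P}\Big\{C\Big(\frac{p_1}{1+ap_2}\Big)+C\Big(\frac{p_2}{1+ap_1}\Big)
+\min\Big[C_{12},\,C\Big(\frac{(\sqrt{P-p_1}+\sqrt{a(P-p_2)})^2}{1+p_1+ap_2}\Big)\Big]\Big\}.
\end{equation}

\begin{theorem}\label{th:main}
There is an absolute constant $K\ge200$ such that, if $P\ge K(1+aP)^{10}$, then $C_{\rm sum}=R^*$ for every $C_{12}\ge0$.
\end{theorem}

\begin{theorem}\label{th:long}
If $P\ge200(1+aP)^3$ and $C_{12}\ge\frac12\log(4aP)$, then $C_{\rm sum}=R^*$. In particular, the condition on $C_{12}$ is void when $aP\le\frac14$.
\end{theorem}

Since $C_{\rm sum}$ is nondecreasing and $R^*$ is continuous in $C_{12}$, it suffices to prove the converses for $C_{12}>0$. From now on, $C_{12}>0$ and $P\ge200L^3$.

\subsection{Power Allocation}
The expression maximized in (\ref{eq:R}) equals $\min\{F_1,F_2\}$, where
\[
F_1=C_{12}+\frac12\log\frac{V_1V_2}{B_1B_2},\qquad F_2=\frac12\log\frac{TV_2}{B_1B_2}.
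\]
For the rest of the paper, $(p_1,p_2)$ is a maximizer, and
\[
b_i=\frac1{1+ap_i}\ge\frac1L,\qquad \eta_i=\frac1{aV_i}=\frac1{ap_i+aB_i}.
\]

\begin{lemma}\label{le:PA}
There is $\lambda\in[0,1]$ with $\lambda F_1+\lb F_2=R^*$ such that the quantities
\[
g=\frac{\lb\sqrt a}{T},\quad \mu_2=\frac{\lambda a}{V_1}+\frac1{V_2}-\frac a{B_1},\quad k=\frac g{\mu_2},\quad \mu=\frac{gk}{a},\quad \zeta=\mu+b_1-\frac1{V_2}-\lambda\eta_1
\]
have the following properties.
\begin{enumerate}
\item $c_2=k^2c_1$, $\zeta\ge0$ and $\zeta p_1=0$.
\item $0.99P\le V_2\le T\le1.02P$, $\ k\le1.01\sqrt a\,L$, $\ \mu_2\ge0.97/(LP)$ and $\mu\ge0.89\,b_1^2L/P$.
\item $|\lb-b_1|\le3L^2/P$. In particular, $\lb\ge0.98\,b_1$.
\item $V_1\ge Te^{-2C_{12}}$, with equality if $p_1>0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{ap:PA}.
\end{IEEEproof}

For fixed INR and $C_{12}$, Lemma \ref{le:PA} gives
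\[
R^*=\log P-C(\mathrm{INR})-C(e^{-2C_{12}}\mathrm{INR})+o(1)\qquad(P\to\infty).
\]
The gain from the link in Theorem \ref{th:main} can thus be made arbitrarily large by increasing INR.

\section{Upper Bounds}
\subsection{Noisy Observations of a Codeword}
Let $\xi\in\mathbb R^n$ be bounded with zero mean. Assign to it a \emph{reference variance} $p\ge0$, which need not be its true variance. For $0<\sigma<1/p$, an \emph{observation at level $\sigma$} is $\xi_\sigma=\xi+G$, with $G\sim\gamma_{1/\sigma-p}$ independent of $\xi$. If $f_\sigma$ is its density, define
\[
d(\sigma)=D_{1/\sigma}(\xi_\sigma),\qquad \rho_\sigma=\xi_\sigma+\sigma^{-1}\nabla\log f_\sigma(\xi_\sigma),\qquad e(\sigma)=\tfrac12\|\rho_\sigma\|^2 .
\]
The zero-mean vector $\rho_\sigma$ is called the \emph{drift}. Three known facts are needed. The first is the martingale property of the F\"ollmer drift; see \cite{ELS}. The convexity of $d$ and the addition of levels in (F3) are also used, in another normalization, in \cite{TJ}.

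\emph{(F1) Martingale property.} If $\xi_\sigma$ is obtained from $\xi_{\sigma'}$ by adding independent noise, then $\E[\rho_{\sigma'}|\xi_\sigma]=\rho_\sigma$. Indeed, the score $\nabla\log f_{\sigma'}$ projects onto $\nabla\log f_\sigma$, and Tweedie's formula gives $\E[\xi_{\sigma'}|\xi_\sigma]=\xi_\sigma+(1/\sigma-1/\sigma')\nabla\log f_\sigma$. Hence $e(\sigma')-e(\sigma)=\frac12\|\rho_{\sigma'}-\rho_\sigma\|^2$. If $p=0$, then $\rho_\sigma=\E[\xi|\xi_\sigma]$, so that $e(\sigma)\le\frac12\|\xi\|^2$.

\emph{(F2) Layer representation.} De Bruijn's identity gives $d'=e$, and $h(\xi_\sigma)\ge h(G)$ gives $d(0^+)=0$. Since $e$ is continuous and nondecreasing, there is a nonnegative measure $\nu$ on $[0,1/p)$ with
\[
e(\sigma)=\int\one\{u\le\sigma\}\,d\nu(u),\qquad d(\sigma)=\int(\sigma-u)^+\,d\nu(u).
\]
Mass at $u$ can be pictured as a layer of the code that becomes decodable at level $u$.

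\emph{(F3) Orthogonal pairs.} If $b+\sigma<1/p$, then $(1/b-p)(1/\sigma-p)>p^2$. Hence observations $y$ and $S$ at levels $b$ and $\sigma$ can be given jointly Gaussian noises with covariance $-p$. Such a pair is called \emph{orthogonal}. The average $(by+\sigma S)/(b+\sigma)$ is an observation at level $b+\sigma$. The difference $y-S$ is Gaussian and independent of $\xi$ and this average. Thus $y$ and $S$ are both noisier versions of the average, and the divergence of $(y,S)$ from $\gamma_{1/b}\otimes\gamma_{1/\sigma}$ is $d(b+\sigma)$. Consequently,
\begin{equation}\label{eq:orth}
D_{1/\sigma}(S|y)=d(b+\sigma)-d(b),\qquad I(y;S)=d(b+\sigma)-d(b)-d(\sigma).
\end{equation}
By Tweedie's formula, $\E[S|y]$ is the drift of $y$, and $\E[y|S]$ is the drift of $S$.

\subsection{A Bound at One Receiver}
The next lemma starts from the correlated genie of \cite{MK,SKC,AV}. Its second part adds a nonlinear genie, which accounts for the low layers of the interference.

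\begin{lemma}\label{le:rx}
Let $A$ and $X$ be bounded and zero-mean, with reference variances $p_A,p$ and measures $\nu_A,\nu_X$. Let $A$, $X$ and $Z\sim\gamma_1$ be independent. Put $b=1/(1+p)$ and $V=1+p+p_A$. For $0<\tau<1/V$, put $\kappa=\tau/(1-\tau V)$ and $s=1/V+\kappa$. Then
\[
D_V(A+X+Z)\ge\int_{u\le\tau}\Big(\frac1V-u\Big)d\nu_A+\int\varphi\,d\nu_X
\]
in each of the following cases:
\begin{enumerate}
\item $b+\kappa<1/p$, and $\varphi=\varphi_{\rm I}\triangleq-\kappa\one\{u\le b+\kappa\}$.
\item $6s\le b$, $b+7s<1/p$, and
\[
\varphi=\varphi_{\rm II}\triangleq\Big(\frac1V-\min\{u,6s\}\Big)\one\{u\le b\}-25s\,\one\{b<u\le b+7s\}.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{ap:rx}.
\end{IEEEproof}

\subsection{The Sum-Rate Bound}
For a given code, define
\[
M_i=\E[X_i|q],\qquad \xi_i=\sqrt a\,(X_i-M_i),\qquad r=M_2-kM_1,\qquad Y_i^\circ=Y_i-\E[Y_i|q].
\]
Give $\xi_i$ the reference variance $ap_i$. Its drifts are computed from its conditional law given $q$, and $d_i,e_i,\nu_i$ denote averages over $q$. Let $D_0=D_T(Y_1)$, and let $D_i=D_{V_i}(Y_i^\circ|q)$ for $i=1,2$.

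\begin{lemma}\label{le:sum}
Every sequence of codes with vanishing error probability satisfies $n(R_1+R_2)\le nR^*-\Delta+o(n)$, where
\[
\Delta=\lb D_0+\lambda D_1+D_2-d_1(b_1)-d_2(b_2)+\frac\zeta2\|\xi_1\|^2+\frac{\mu_2}2\|r\|^2 .
\]
\end{lemma}
\begin{IEEEproof}
By Fano's inequality, up to $o(n)$, $nR_1$ is at most both $nC_{12}+I(m_1;Y_1|q)$ and $I(m_1;Y_1)$, and $nR_2$ is at most $I(m_2;Y_2|q)$. Weighting the first two bounds by $\lambda$ and $\lb$ gives
\[
n(R_1+R_2)\le n\lambda C_{12}+\lb h(Y_1)+\lambda h(Y_1^\circ|q)+h(Y_2^\circ|q)-h(\xi_2+Z_1|q)-h(\xi_1+Z_2|q)+o(n).
\]
Express the five entropies through $D_v$, with $v=T,V_1,V_2,B_1,B_2$, respectively. Apart from $o(n)$ and the divergences, which appear in $\Delta$, the right side equals $n(\lambda F_1+\lb F_2)=nR^*$ plus one half of
\[
a(\mu-\zeta)\big(\|X_1-M_1\|^2-np_1\big)+\mu_2\big(\|X_2-M_2\|^2-np_2\big)+\frac{\lb}{T}\big(\|Y_1\|^2-nT\big).
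\]
Since $\zeta p_1=0$, the $\zeta$ term equals $-\zeta\|\xi_1\|^2$. Also, $\|X_i-M_i\|^2\le nP-\|M_i\|^2$ and $\|Y_1\|^2\le n(P+L)+2\sqrt a\,\E\langle M_1,M_2\rangle$. As $a\mu=\mu_2k^2$ and $g=\mu_2k$, the other terms add up to at most
\[
n\mu_2(\sqrt{c_2}-k\sqrt{c_1})^2-\mu_2\|M_2-kM_1\|^2=-\mu_2\|r\|^2 .
\]
\end{IEEEproof}

\section{Gap Analysis}
It remains to show that $\Delta\ge-o(n)$.

\subsection{Reduction to the Layers of User 1}
Let $\tau_i=1/(ap_i+\frac12)$ and $\sigma_1=1/(4L^2)$. For each value of $q$, apply Lemma \ref{le:rx} at receiver $i$ with $A=\xi_i/\sqrt a$, $X=\xi_j$ and $\tau=a\tau_i$. Level $au$ for $A$ is level $u$ for $\xi_i$, so the first integral of the lemma becomes $\int_{u\le\tau_i}(\eta_i-u)\,d\nu_i$.

Since $aL^2\le L^3/P\le0.005$, the parameters satisfy
\[
\kappa_i=\frac a{1/2-aB_i}\le2.03a\le\frac{0.0102}{L^2},\qquad s\triangleq\frac1{V_2}+\kappa_2\le\frac{2.03L}P\le\frac{0.0102}{L^2},\qquad \tau_i-b_i\ge\frac1{2L^2}.
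\]
Hence case 1 applies at receiver 1. Both cases apply at receiver 2, and so does any convex combination $\varphi$ of $\varphi_{\rm I}$ and $\varphi_{\rm II}$.

Fix $0\le\varepsilon\le1/(12L)$, and use these bounds for the terms $\lambda D_1$ and $\bar\varepsilon D_2$ of $\Delta$. The total integrand against $\nu_2$ is
\[
\bar\varepsilon(\eta_2-u)\one\{u\le\tau_2\}-\lambda\kappa_1\one\{u\le b_2+\kappa_1\}-(b_2-u)^+ .
\]
It vanishes for $u>\tau_2$. For $u\le\tau_2$ it is at least $\eta_2-\tau_2-\varepsilon\eta_2-\kappa_1\ge1/(3L^2)$, because $\eta_2-\tau_2=\eta_2\tau_2(\frac12-aB_2)$ and $\eta_2\ge\tau_2\ge1/L$. Moreover, $\frac\zeta2\|\xi_1\|^2\ge\zeta e_1(\tau_1)$ by (F1) and $\zeta p_1=0$. Therefore
\begin{equation}\label{eq:red}
\Delta\ge\lb D_0+\varepsilon D_2+\frac{\mu_2}2\|r\|^2+\frac{e_2(\tau_2)}{3L^2}+\int\Pi\,d\nu_1,
\end{equation}
where
\[
\Pi(u)=(\zeta+\lambda\eta_1-\lambda u)\one\{u\le\tau_1\}-(b_1-u)^++\bar\varepsilon\varphi(u).
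\]
Recall that $\zeta+\lambda\eta_1=\mu+b_1-1/V_2$. Since $7s\le\sigma_1$ and $\eta_1\ge\tau_1$,
\begin{equation}\label{eq:Pi}
\begin{array}{ll}
\Pi(u)=\mu-1/V_2+\lb u+\bar\varepsilon\varphi(u), & u\le b_1,\\[2pt]
\Pi(u)\ge\lb b_1-\sigma_1-26s\ge0.46/L^2,\quad & b_1<u\le b_1+\sigma_1,\\[2pt]
\Pi(u)\ge0, & u>b_1+\sigma_1.
\end{array}
\end{equation}

\subsection{Sufficiently Large $C_{12}$}
\begin{IEEEproof}[Proof of Theorem \ref{th:long}]
Take $\varepsilon=0$ and $\varphi=\lambda\varphi_{\rm I}+\lb\varphi_{\rm II}$. For $u\le b_1$, (\ref{eq:Pi}) gives $\Pi(u)\ge\mu-\lambda s$. By Lemma \ref{le:PA}, either $p_1=0$ or $ap_1\le aTe^{-2C_{12}}\le0.255$. Thus $b_1\ge0.796$, which gives $\lambda\le0.22$ and $\mu\ge0.56L/P$. Since $\lambda s\le0.45L/P$, the function $\Pi$ is nonnegative, and $\Delta\ge0$.
\end{IEEEproof}

\subsection{Arbitrary $C_{12}$}
Now take $\varepsilon=1/(12L)$ and $\varphi=\varphi_{\rm II}$, and let $\sigma_0=1/(3LP)$. Lemma \ref{le:PA} gives $\mu-\varepsilon/V_2\ge2\sigma_0$. Hence $\Pi(u)\ge2\sigma_0+\lb u-\min\{u,6s\}$ for $u\le b_1$. Also, $\lb u/2\ge6s$ for $u>b_1/2$. Together with (\ref{eq:Pi}), this shows that
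\begin{equation}\label{eq:Pi2}
\Pi(u)\ge\Big(\sigma_0+\frac{\lb}2\min\{u,\sigma_1\}\Big)\one\{u\le b_1+\sigma_1\}-6s\,\one\{\sigma_0<u\le b_1/2\}.
\end{equation}
Let $y=\xi_1+Z_2$, and let $S$ be an observation of $\xi_1$ at level $\sigma_1$ that is orthogonal to $y$. Put $J=I(y;S|q)$ and $\hat e=e_1(b_1+\sigma_1)$. By (\ref{eq:orth}), $J\le\int_{u\le b_1+\sigma_1}\min\{u,\sigma_1\}\,d\nu_1$. Define
\begin{equation}\label{eq:Sigma}
\Sigma=\lb D_0+\varepsilon D_2+\frac{\mu_2}2\|r\|^2+\frac{e_2(\tau_2)}{3L^2}+\sigma_0\hat e+\frac{\lb}2J+H(m_2|Y_2).
\end{equation}
Then (\ref{eq:red}) and (\ref{eq:Pi2}) give
\begin{equation}\label{eq:last}
\Delta\ge\Sigma-H(m_2|Y_2)-6s\,[\,e_1(b_1/2)-e_1(\sigma_0)\,].
\end{equation}
The last term contains the low-rate layers described in the introduction. The following lemma controls them. The symbol $\lesssim$ hides an absolute constant, independent of $K$, $n$, the code and the channel.

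\begin{lemma}\label{le:rigid}
If $P\ge KL^{10}$ and $K$ is large enough, then every code satisfies
\[
e_1(b_1/2)-e_1(\sigma_0)\lesssim L^4\sqrt P\;\Sigma .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{ap:rigid}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
Since $s\le2.03L/P$, the last term of (\ref{eq:last}) has size $\lesssim L^5P^{-1/2}\,\Sigma\le K^{-1/2}\,\Sigma$. For large $K$ it is at most $\Sigma$. Hence $\Delta\ge-H(m_2|Y_2)$. Receiver 2 decodes without $q$, so $H(m_2|Y_2)=o(n)$ by Fano's inequality. Lemma \ref{le:sum} completes the proof.
\end{IEEEproof}

The proof also gives the marginal value of the link. For a code that uses a link of another capacity $C'$, the bound of Lemma \ref{le:sum} changes only by $n\lambda(C'-C_{12})$, and the bound on $\Delta$ is unaffected. In the range of Theorem \ref{th:main}, $C_{\rm sum}$ is therefore concave in $C_{12}$, with a supporting line of slope $\lambda$. By Lemma \ref{le:PA}, this slope is within $3L^2/P$ of $ap_1/(1+ap_1)$.

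\section{Revealing the Link to Receiver 2}
\begin{theorem}\label{th:genie}
Let $P\ge K(1+aP)^{10}$, $aP\ge6$, and $0<C_{12}\le\frac12$ bit. If receiver 2 is given $q$, the sum-capacity becomes strictly larger than $C_{\rm sum}$.
\end{theorem}
\begin{IEEEproof}
Lemma \ref{le:PA} gives $V_1\ge P/2$, so $1+ap_1=1+aV_1-aB_1\ge L/2$. Hence $p_1>0$, $F_1=F_2$ and $c_1,c_2>0$. Also, $\lb\le2.02/L$. Since $L\ge7$,
\[
\mu=\frac{\lb^2}{T^2\mu_2}\le\frac{4.3}{LP}<\frac{L-2.02}{1.02\,LP}\le\frac\lambda{V_2}.
\]
Let encoder 1 move power $w$ from $v$ to a common layer between $v$ and $u_1$. Each layer uses a fresh Gaussian codebook for every value of the preceding messages. Receiver 2 subtracts $v$ and decodes the new layer first, at the rate $C(aw/V_2)\le C(w/V_1)$. Receiver 1 decodes its three layers jointly. The resulting sum-rate is $\min\{\tilde F_1,\tilde F_2\}$, where $\tilde F_1=F_1+C(aw/V_2)$, and $\tilde F_2$ is $F_2$ with $T=P+L+2\sqrt{a(c_1-w)c_2}$.

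At $w=0$, the derivative of $\lambda\tilde F_1+\lb\tilde F_2$ is $\frac a2(\lambda/V_2-\mu)>0$ with respect to $w$, and $-a\zeta/2=0$ with respect to $p_1$. The derivative of $\tilde F_1-\tilde F_2$ with respect to $p_1$ is positive. One can therefore increase $w$ and adjust $p_1$ so that $\tilde F_1$ and $\tilde F_2$ have the same positive derivative. The sum-rate then exceeds $R^*=C_{\rm sum}$.
\end{IEEEproof}

\section{Conclusion}
The sum-capacity of the SICUC was found for every link capacity when $\mathrm{SNR}\ge K(1+\mathrm{INR})^{10}$, and for $C_{12}\ge\frac12\log(4\,\mathrm{INR})$ when $\mathrm{SNR}\ge200(1+\mathrm{INR})^3$. In these ranges, dirty paper coding at the second encoder removes the whole gap, and no common message is needed. The exponent 10 was not optimized. The remaining weak interference channels and the full capacity region are not settled here.

\appendices
\section{Proof of Lemma \ref{le:PA}}\label{ap:PA}
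Regard $F_1,F_2$ as smooth functions of $(p_1,p_2,T)$ on the convex set
\[
0\le p_i\le P,\qquad P+L\le T\le P+L+2\sqrt{a(P-p_1)(P-p_2)}.
\]
The chosen point maximizes $\min\{F_1,F_2\}$ on this set. The first-order condition gives $\lambda\in[0,1]$ such that $\lambda F_1+\lb F_2=R^*$ and the point maximizes the linearization of $\lambda F_1+\lb F_2$ over the set. Twice the gradient is $(\mu_1,\mu_2,\lb/T)$, where $\mu_1=a(\lambda\eta_1+1/V_2-b_1)$.

Let $\delta=L^3/P\le0.005$. Then $aL^2\le\delta$, $B_i\le L$ and $V_2\le P+L\le T$. Hence
\[
\mu_2\ge\frac{1-aB_2}{B_1V_2}\ge\frac{1-\delta}{LT},\qquad k\le1.01\sqrt a\,L,\qquad k^2\le0.006 .
\]
By the first-order condition, $(c_1,c_2)$ maximizes, over $(c_1',c_2')\in[0,P]^2$, the function
\[
2g\sqrt{c_1'c_2'}-\mu_1c_1'-\mu_2c_2'=a\zeta c_1'-\mu_2\big(\sqrt{c_2'}-k\sqrt{c_1'}\big)^2 .
\]
Thus $c_2=k^2c_1$, and $\zeta>0$ forces $p_1=0$. If $\zeta<0$, then $c_1=c_2=0$, so $F_2<F_1$ and $\lambda=0$. But $\lambda=0$ gives $\zeta\ge b_1-1/V_2\ge0$, a contradiction. This proves part 1.

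It follows that $p_2\ge0.99P$, so $B_1\ge0.99L$ and $V_2\ge0.99P$. Also, $T\le P+L+2\sqrt a\,kP\le1.02P$. Hence $\mu_2\ge0.97/(LP)$ and $\mu=\lb k/(\sqrt a\,T)\le1.01L/P$.

Since $\zeta\ge0$, we have $\lambda\eta_1\le b_1+\mu$, and so
\[
\lambda\le(ap_1+aB_1)(b_1+\mu)\le1-b_1+aL+L\mu\le1-b_1+3L^2/P .
\]
If $p_1>0$, then $\zeta=0$ gives $\lambda\ge ap_1(b_1-1/V_2)$. This is positive and at least $1-b_1-L/V_2$. If $p_1=0$, then $\lambda\ge0=1-b_1$. This proves part 3. Since $\lb>0$, we have $F_2\le F_1$, with equality when $\lambda>0$. This proves part 4.

Finally, $\mu_2\le1/(B_1V_2)+a^2(b_1+\mu)\le1.03/(LP)$. Therefore $\mu=\lb^2/(T^2\mu_2)\ge0.89\,b_1^2L/P$, which completes part 2.

\section{Proof of Lemma \ref{le:rx}}\label{ap:rx}
Write $d,e$ for the functions of $X$. Put $B=1+p$, $b'=b+\kappa$ and $Y=A+X+Z$.

\emph{Step 1: The correlated genie.} Let $W$ be jointly Gaussian with $Z$, with variance $t=B+1/\kappa=1/\tau-p_A$ and covariance $B$. The pair $(Z,W)$ is independent of $(A,X)$. It exists because $b'<1/p$ is equivalent to $t>B^2$. Let $A_\tau=A+W$.

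If $A$ and $X$ were Gaussian with their reference variances, then $(Y,Y-A_\tau)$ would have law $\gamma_V\otimes\gamma_{1/\kappa}$, and $(A_\tau,Y-\tau VA_\tau)$ would have law $\gamma_{1/\tau}\otimes\gamma_{1/s}$. Expanding the divergence of $(Y,A_\tau)$ from this Gaussian law in both ways gives
\[
D_V(Y)+D_{1/\kappa}(Y-A_\tau|Y)=d_A(\tau)+D_{1/s}(Y-\tau VA_\tau|A_\tau).
\]
The vectors $X+Z$ and $Y-A_\tau=X+Z-W$ form an orthogonal pair at levels $b$ and $\kappa$. Conditioning also on $A$ therefore bounds the second term on the left by $d(b')-d(b)$.

Next, write $Y=A+(B/t)W+y$. Here $y=X+Z-(B/t)W$ is an observation of $X$ at level $b'$, independent of $(A,W)$. Let $\tilde y$ be any random vector generated from $y$, independently of $(A,W)$. If $\rho_A$ is the drift of $A_\tau$, Tweedie's formula gives
\[
\E[Y-\tau VA_\tau\,|\,A_\tau,\tilde y]=(1-\tau V)\rho_A+\E[y|\tilde y].
\]
The two terms are independent and zero-mean. Conditioning on $\tilde y$ increases the last divergence above by $I(Y;\tilde y|A_\tau)\le I(y;\tilde y)$. Using (\ref{eq:mean}) and $s(1-\tau V)^2=1/V-\tau$, we obtain
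\begin{equation}\label{eq:gen}
D_V(Y)\ge d_A(\tau)+\Big(\frac1V-\tau\Big)e_A(\tau)+d(b)-d(b')+\mathcal G,\qquad \mathcal G\triangleq\frac s2\|\E[y|\tilde y]\|^2-I(y;\tilde y).
\end{equation}
A constant $\tilde y$ gives $\mathcal G=0$, and case 1 follows from (F2).

\emph{Step 2: The nonlinear genie.} Let $\sigma=6s$, and let $U$ be an observation at level $\sigma$ that is orthogonal to $y$. Choose $\tilde y$ to be a conditionally independent copy of $y$ given $U$. Let $\rho,\rho_y,\rho_U$ be the drifts at levels $b'+\sigma,b',\sigma$, as in (F3). Put
\[
\alpha=e(b'+\sigma)-e(\sigma)=\tfrac12\|\rho-\rho_U\|^2,\qquad \beta=e(b'+\sigma)-e(b')=\tfrac12\|\rho-\rho_y\|^2\le\alpha .
\]
The vector $\E[y|\tilde y]=\E[\rho_U|\tilde y]$ has the same law as $\E[\rho_U|y]$. Hence
\begin{equation}\label{eq:B1}
\tfrac12\|\E[y|\tilde y]\|^2\ge e(\sigma)-\tfrac12\|\rho_U-\rho_y\|^2\ge e(\sigma)-(\sqrt\alpha+\sqrt\beta)^2 .
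\end{equation}
Now estimate $U$ by $\hat U=(\rho_y+\rho_{\tilde y})/2$. Since $\E[U|y]=\rho_y$,
\[
\tfrac12\|\E[U|y,\tilde y]\|^2\ge\E\langle U,\hat U\rangle-\tfrac12\|\hat U\|^2=e(b')+\tfrac14\|\rho_y-\E[\rho_y|U]\|^2\ge e(b')+\tfrac12(\sqrt\alpha-\sqrt\beta)^2 .
\]
The last step applies the triangle inequality to the projections of $\rho$ and $\rho-\rho_y$ orthogonal to the functions of $U$.

Let $\omega=D_{1/\sigma}(U|y)=d(b'+\sigma)-d(b')\le\sigma e(b'+\sigma)$. The Markov chain $y-U-\tilde y$ and (\ref{eq:mean}) give
\begin{align}
I(y;\tilde y)&=I(y;U)-I(y;U|\tilde y)=2\omega-d(\sigma)-D_{1/\sigma}(U|y,\tilde y)\nonumber\\
&\le\sigma e(\sigma)-d(\sigma)+\sigma(\alpha+\beta)-\frac\sigma2(\sqrt\alpha-\sqrt\beta)^2
=\sigma e(\sigma)-d(\sigma)+\frac\sigma2(\sqrt\alpha+\sqrt\beta)^2 .\label{eq:B2}
\end{align}
Combine (\ref{eq:B1}) and (\ref{eq:B2}) with $4(\sqrt\alpha+\sqrt\beta)^2\le5\alpha+20\beta$. This yields
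\[
\mathcal G\ge d(6s)-5s\,e(b'+6s)-20s\,[\,e(b'+6s)-e(b')\,].
\]
Insert this in (\ref{eq:gen}) and use (F2). For $u\le b$, the integrand against $\nu_X$ is $-\kappa+(6s-u)^+-5s=1/V-\min\{u,6s\}$. It is at least $-6s$ on $(b,b']$, equals $-25s$ on $(b',b'+6s]$, and vanishes afterwards. Since $\kappa\le s$, case 2 follows.

\section{Proof of Lemma \ref{le:rigid}}\label{ap:rigid}
The proof has three steps. Step 1 constructs a statistic correlated with the low layers of $\xi_1$. Step 2 shows that such layers cannot be predicted from the data on which this statistic depends. Step 3 compares the two.

The following facts are used, for laws $\pi,\pi'$ on $\mathbb R^n$ with finite second moments. Here $W_2$ is the quadratic Wasserstein distance, which was brought to the IC in \cite{PW}.
\begin{itemize}
\item[(T1)] Verd\'u's mismatched estimation formula \cite{Ver}, written in terms of scores: if $\pi\ll\pi'$, then
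\[
D(\pi\|\pi')=\tfrac12\int_0^\infty\E_{\pi*\gamma_t}\big|\nabla\log(\pi*\gamma_t)-\nabla\log(\pi'*\gamma_t)\big|^2dt .
\]
\item[(T2)] Talagrand's inequality \cite{Tal}: $W_2^2(\pi,\pi')\le2vD(\pi\|\pi')$ if $\pi'$ is a translate of $\gamma_v$.
\item[(T3)] $D(\pi*\gamma_v\|\pi'*\gamma_v)\le W_2^2(\pi,\pi')/(2v)$, which follows from the joint convexity of divergence.
\end{itemize}
All terms of (\ref{eq:Sigma}) are nonnegative, so Lemma \ref{le:PA} gives
\begin{equation}\label{eq:small}
D_0+D_2+J+H(m_2|Y_2)\lesssim L\Sigma,\qquad \|r\|^2+\hat e\lesssim LP\,\Sigma,\qquad e_2(\tau_2)\lesssim L^2\Sigma .
\end{equation}
Write $Y_2=M+A+y$, where $M=\E[Y_2|q]$ and $A=X_2-M_2$.

\emph{Step 1: Rigidity of the code of user 2.} Let $\pi$ be the law of $Y_2$ given $(q,m_2)$. Let $\pi'$ be the law whose density at $z$ is proportional to
\[
\gamma_{V_2}(z-M)\,\mathrm{Prob}(m_2\,|\,Y_2=z).
\]
Expanding a divergence between joint laws of $(Y_2,m_2)$ given $q$ in both orders yields
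\[
\E\,D(\pi\|\pi')\le D_2+I(m_2;q|Y_2)\le D_2+H(m_2|Y_2)\lesssim L\Sigma .
\]
Let $(G_t)$ be an independent standard Brownian motion in $\mathbb R^n$. Then $y_t=y+G_t$ is an observation of $\xi_1$ at level $\sigma=1/(B_2+t)$. Denote its drift by $\rho_\sigma$. The score of $\pi*\gamma_t$ at $Y_2+G_t$ is $\sigma(M+A+\rho_\sigma-Y_2-G_t)$.

Under the prior $\pi'$, the posterior density of $z$ given the noisy value $Y_2+G_t$ is proportional to
\[
\mathrm{Prob}(m_2|Y_2=z)\,\exp\Big(-\frac{|z|^2}{2V_2}-\frac{|z|^2}{2t}+\frac{\langle z,O_t\rangle}t\Big),\qquad O_t\triangleq Y_2+G_t+\frac{t}{V_2}M .
\]
Its mean is a function $\phi_t(O_t,m_2)$, with no other dependence on $q$. The score of $\pi'*\gamma_t$ is $(\phi_t-Y_2-G_t)/t$. Since $1/t-\sigma=\sigma B_2/t$, the difference of the two scores is $\sigma\mathcal E_\sigma$, where
\[
\mathcal E_\sigma=A+\Big(1-\frac{B_2}{V_2}\Big)M+\rho_\sigma-\psi_\sigma,\qquad \psi_\sigma\triangleq\frac{\phi_t(O_t,m_2)/\sigma-B_2O_t}{t}.
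\]
The first two terms of $\mathcal E_\sigma$ form Costa's auxiliary codeword. As $\sigma^2dt=-d\sigma$, (T1) gives
\[
\int_0^{b_1}\|\mathcal E_\sigma\|^2d\sigma\lesssim L\Sigma .
\]
Hence there are levels $\sigma_-\in[\sigma_0/2,\sigma_0]$ and $\sigma_+\in[b_1/2,b_1)$, with times $t_->t_+>0$, such that
\begin{equation}\label{eq:err}
\|\mathcal E_{\sigma_-}\|^2\lesssim L^2P\,\Sigma,\qquad \|\mathcal E_{\sigma_+}\|^2\lesssim L^2\Sigma .
\end{equation}
Define
\[
\Omega=\rho_{\sigma_+}-\rho_{\sigma_-},\qquad \Psi=\psi_{\sigma_+}-\psi_{\sigma_-}=\Omega-\mathcal E_{\sigma_+}+\mathcal E_{\sigma_-}.
\]
By (F1), $e_1(b_1/2)-e_1(\sigma_0)\le\frac12\|\Omega\|^2$. The error $\mathcal E_{\sigma_-}$ is a function of $(q,m_2,y_{t_-})$, so it is orthogonal to $\Omega$. Therefore
\begin{equation}\label{eq:corr}
\|\Omega\|^2=\E\langle\Omega,\Psi\rangle+\E\langle\Omega,\mathcal E_{\sigma_+}\rangle .
\end{equation}

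\emph{Step 2: Prediction is almost linear.} Let $S'$ be drawn from the conditional law of $S$ given $(q,y_{t_-})$, independently of everything else. Given $(q,m_2,y_{t_+},y_{t_-})$, the conditional means of $S$ and $S'$ are $\rho_{\sigma_+}$ and $\rho_{\sigma_-}$, by (F3) and (F1). These variables determine $\Psi$. Hence
\begin{equation}\label{eq:proxy}
\E\langle\Omega,\Psi\rangle=\E\langle S-S',\Psi\rangle .
\end{equation}
Let $\hat M=\sqrt a\,\E[Y_1|q]$. Let $\hat S$ stand for either $\hat M+S$ or $\hat M+S'$. The pair $(q,\hat S)$ has the same law in both cases.

\emph{(a) The signal of user 1 is nearly Gaussian.} Put $\hat X=\hat M+\xi_1$ and $c=a(T-B_1)\le2L$. Adding independent Gaussian noise of variance $\frac14-aB_1$ to $\sqrt a\,Y_1$ produces $\hat X+N_0$. Here $N_0/\sqrt a$ is an observation of $\xi_2$ at level $4a$, independent of $\hat X$ given $q$.

By (T2), the squared $W_2$ distance from $\hat X+N_0$ to $\gamma_{c+1/4}$ is at most $2aTD_0$. By (T2) given $q$, replacing $N_0$ by an independent $\gamma_{1/4}$ vector costs at most $\frac12d_2(4a)\le2ae_2(\tau_2)$ in squared distance. The triangle inequality, (T3) and (\ref{eq:small}) then give
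\[
D(P_{\hat X}*\gamma_{1/2}\,\|\,\gamma_{c+1/2})\lesssim L^2\Sigma .
\]
Since $b_1+\sigma_1\le\tau_1$, (F3) shows that $(\hat M+y,\hat M+S)$ can be generated from $P_{\hat X}*\gamma_{1/2}$ by a fixed Gaussian channel. Thus
\begin{equation}\label{eq:Gamma}
D(P_{\hat M+y,\,\hat M+S}\,\|\,\Gamma)\lesssim L^2\Sigma,
\end{equation}
where $\Gamma$ is the Gaussian law obtained when $\hat X\sim\gamma_c$. Let $(y_\Gamma,S_\Gamma)\sim\Gamma$. Their variances are at most $3L$ and $6L^2$.

\emph{(b) The data behind $\Psi$.} Let $N_1=Y_2^\circ$ and $N_2=V_2G_{t_-}/t_-$. Their reference variances are $1/\ell_1=V_2$ and $1/\ell_2=V_2^2/t_-$. Since $t_-\le6LP$, we have $\ell\triangleq\ell_1+\ell_2\lesssim L/P$. With an independent $G'\sim\gamma_{1/(4\ell)}$, define
\[
N=\frac{\ell_1N_1+\ell_2N_2}{2\ell},\qquad \Theta=M+N+G',\qquad \Xi=(N_1-N-G',\;N_2-N-G').
\]
The pair $(\Theta,\Xi)$ determines $Y_2=M+N_1$ and $M+N_2$. Therefore $\Psi$ is a function of $(\Theta,\Xi,m_2)$ and of the bridge $G_{t_+}-(t_+/t_-)G_{t_-}$. This bridge is independent of $(q,m_2,S,S',\Theta,\Xi)$.

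In both cases for $\hat S$, data processing gives $I(\hat S;N_1,N_2|q)\le J$. Hence the divergence of $(N_1,N_2)$ from $\gamma_{1/\ell_1}\otimes\gamma_{1/\ell_2}$, conditioned on $(q,\hat S)$, is at most $D_2+J$. Under that Gaussian law, $N\sim\gamma_{1/(4\ell)}$, and $\Xi$ is independent of $N+G'$. Data processing and the chain rule give
\begin{equation}\label{eq:noise}
D_{1/(4\ell)}(N|q,\hat S)\le D_2+J,\qquad I(\hat S;\Xi|\Theta)\le I(q,\hat S,N+G';\Xi)\le D_2+J .
\end{equation}

\emph{(c) The pair $(\hat S,\Theta)$ is nearly Gaussian.} From $M=\sqrt aM_1+M_2$ and $\hat M=\sqrt aM_1+aM_2$,
\[
M=\chi\hat M+(1-a\chi)r,\qquad \chi\triangleq\frac{\sqrt a+k}{\sqrt a\,(1+\sqrt a\,k)}\le3L,\qquad 0\le a\chi\le1 .
\]
For large $K$ we have $\chi^2B_2\le1/(4\ell)$. Let $G''$ be an independent Gaussian vector of variance $1/(4\ell)-\chi^2B_2$. The conditional law of $M+N$ given $\hat S$ is now moved to that of $\chi y_\Gamma+G''$ given $S_\Gamma$, in four stages. The cost of a stage is its squared $W_2$ distance, averaged over $\hat S$.
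\begin{enumerate}
\item Replace $N$ by $\chi G^*+G''$, with $G^*\sim\gamma_{B_2}$ independent. By (T2) and (\ref{eq:noise}), the cost is at most $(D_2+J)/(2\ell)$. The resulting conditional law depends only on the law of $(q,\hat S)$, so one may take $\hat S=\hat M+S$ in the other stages.
\item Replace $M$ by $\chi\hat M$. The cost is at most $\|r\|^2$.
\item Replace $G^*$ by $y$. By (\ref{eq:orth}), $D_{B_2}(y|q,S)=d_1(b_1+\sigma_1)-d_1(\sigma_1)\le b_1\hat e$. By (T2), the cost is at most $2\chi^2\hat e$.
\item Replace the conditional law of $\hat M+y$ by that of $y_\Gamma$. By (T2) and (\ref{eq:Gamma}), the cost is $\lesssim\chi^2L^3\Sigma$.
\end{enumerate}
Now add $G'$ and apply (T3). Let $\Theta_\Gamma=\chi y_\Gamma+G''+G'$. Using (\ref{eq:Gamma}) for the marginal of $\hat S$, and then (\ref{eq:small}),
\begin{equation}\label{eq:joint}
D(P_{\hat S,\Theta}\,\|\,P_{S_\Gamma,\Theta_\Gamma})\lesssim L^2\Sigma+D_2+J+\frac LP\big(\|r\|^2+L^2\hat e+L^5\Sigma\big)\lesssim L^4\Sigma .
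\end{equation}

\emph{(d) Conditional means.} Given $\Theta_\Gamma$, the vector $S_\Gamma$ is Gaussian with mean $k'\Theta_\Gamma$ and variance $v'\le6L^2$, for some scalars $k',v'$. By (\ref{eq:noise}) and (\ref{eq:joint}),
\[
D_{v'}(\hat S-k'\Theta\,|\,\Theta,\Xi,m_2)\le D(P_{\hat S,\Theta}\|P_{S_\Gamma,\Theta_\Gamma})+I(\hat S;\Xi|\Theta)+H(m_2|Y_2)\lesssim L^4\Sigma .
\]
Hence (\ref{eq:mean}) gives $\|\E[\hat S|\Theta,\Xi,m_2]-k'\Theta\|^2\lesssim L^6\Sigma$. The scalar $k'$ is the same for both choices of $\hat S$. Subtracting,
\begin{equation}\label{eq:unp}
\|\E[S-S'\,|\,\Theta,\Xi,m_2]\|\lesssim L^3\sqrt\Sigma .
\end{equation}

\emph{Step 3: Comparison.} By (\ref{eq:proxy}), (\ref{eq:unp}) and the description of $\Psi$ in (b), $\E\langle\Omega,\Psi\rangle\lesssim L^3\sqrt\Sigma\,\|\Psi\|$. By (\ref{eq:err}), $\|\Psi\|\lesssim\|\Omega\|+L\sqrt{P\Sigma}$. Thus (\ref{eq:corr}) gives
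\[
\|\Omega\|^2\lesssim L^3\sqrt\Sigma\,\|\Omega\|+L^4\sqrt P\,\Sigma .
\]
Since $P\ge L^4$, it follows that $\|\Omega\|^2\lesssim L^4\sqrt P\,\Sigma$, which proves the lemma.

\end{document}
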